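# Network scaling analysis of the distributed Kalman filtering algorithm with few informative sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the tracking error of the distributed Kalman filtering algorithm with covariance intersection grows with the network when only $N$ of the $n$ sensors are informative. The regressors satisfy a cooperative information condition and need not be independent or stationary. We show that the covariance matrix of the algorithm gives exactly its lag behind a constant drift, and we compare this matrix with a hitting probability of a critical branching random walk. On strongly connected balanced digraphs with self-loops, with $N$ and the smallest positive weight fixed, the largest lag lies between the orders $\sqrt n$ and $n^2$, and both orders occur. If the weights are also symmetric, positive semidefinite and vertex-transitive, then the largest lag and the largest mean-square error under white noise have exact order $(\sum_l\mu_l^{-2})^{1/2}$, where $\mu_l$ are the nonzero Laplacian eigenvalues. For clustered informative sensors on a torus, we also find the exact dependence on $N$, up to a fixed fraction of $n$. Dimension four is critical.

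**Index Terms:** Kalman filtering algorithm, covariance intersection, cooperative information condition, branching random walk, Laplacian spectrum.

## I. Introduction

In a large sensor network, a time-varying signal is often visible to only a few sensors, and the others must learn it from their neighbors. A standard method is to run a Kalman filter (KF) at each sensor and to fuse neighboring estimates by covariance intersection [3]. This takes one exchange per sample and no fusion center.

The stability of this method is well understood. For deterministic observation matrices, [4] and [5] proved that the covariances are bounded under collective observability, and [6] proved their convergence for time-invariant systems. Moreover, [7] treated time-varying graphs and periodic systems. For stochastic regressors, Xie, Gan and Liu [1] extended the single-sensor theory of Guo [2]. They proved that every sensor has a bounded tracking error under a cooperative information condition, even if no sensor could track alone.

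These results do not say how the error grows with the network. The contraction coefficient in [1] is proportional to the squared smallest entry of the $D$th power of the weight matrix, where $D$ is the diameter. On a ring this is exponentially small in $n$. The bound in [7] likewise loses a constant factor at each hop. This suggests a question: *when a few sensors carry the cooperative information, how far does the rest of the network lag behind the signal, and which property of the graph decides this?*

For homogeneous networks, the answer is neither the diameter nor the spectral gap. It is
$$\Xi=\Big(\sum_{l=1}^{n-1}\mu_l^{-2}\Big)^{1/2},$$
where $\mu_l$ are the nonzero Laplacian eigenvalues. For strongly connected balanced networks with self-loops, the contributions are as follows.

1. Under a cooperative information condition, we bound the covariances and the tracking errors by an explicit network index. The index is $O(n^2)$ when the positive weights are bounded below. The informative sensors may change randomly with time.
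2. If only $N$ fixed sensors are informative, then half of the network lags by at least $\frac12\sqrt{n/N}$ time steps, however the filter is tuned.
3. For symmetric, positive semidefinite, vertex-transitive weights, with $N$ and the smallest positive weight fixed, the lag has exact order $\Xi$. This holds for every placement of the informative sensors and every regressor process satisfying the information condition. We also obtain exact orders with growing $N$ on expanders and, for clustered sensors, on tori.

To our knowledge, no matching network-dependent bounds were known for this algorithm, even for constant scalar regressors. Related quantities occur elsewhere. Dimension-dependent limits for linear consensus and vehicle formations were found in [8]. Peres, Sauerwald, Sousi and Stauffer [9] showed that $\Xi$ is the order of the time needed for two lazy random walk paths on a transitive graph to intersect. Hitting probabilities of critical branching random walk on $\mathbb Z^d$, for which dimension four is also critical, were found by Le Gall and Lin [10] and Zhu [11], [12]. Our proofs do not use these lattice results.

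Section II describes the model, and Section III gives the definitions and assumptions. Sections IV and V contain the results and their proofs. Section VI gives examples, and Section VII concludes.

**Basic notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$, and $t_+=\max\{t,0\}$. Symmetric matrices carry the positive semidefinite order. For a family $x=(x_1,\dots,x_n)$ of scalars, vectors or matrices, put
$$\langle x\rangle=\frac1n\sum_ix_i,\qquad \|x\|_\pi^2=\frac1n\sum_i\|x_i\|^2 .$$
An $n\times n$ matrix $W$ acts by $(Wx)_i=\sum_jw_{ij}x_j$. Products and inequalities of scalar families are entrywise. Finally, $J$ is the $n\times n$ matrix with all entries $1/n$.

## II. Problem Formulation

### A. Graph Theory

The sensors form the set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Sensor $i$ gives weight $w_{ij}\ge0$ to sensor $j$, so $W=(w_{ij})$ is the transpose of the adjacency matrix in [1]. The network is *balanced*: every row and column of $W$ sums to one. Let $a$ be the smallest positive entry of $W$, and let $\mathcal L=I-W$.

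A connected network is *homogeneous* if $W$ is symmetric and positive semidefinite, and any sensor can be mapped to any other by a permutation that preserves $W$. Every connected vertex-transitive graph gives an example, with self-weight $1/2$ and equal weights on the neighbors.

For a homogeneous network, let $0<\mu_1\le\dots\le\mu_{n-1}\le1$ be the nonzero eigenvalues of $\mathcal L$. Choose orthogonal eigenvectors $f_l$ with $\|f_l\|_\pi=1$. For every function $H$ and every sensor $i$,
$$\sum_lH(\mu_l)f_l(i)^2=\sum_lH(\mu_l).\tag{1}$$
Indeed, the left side is a diagonal entry of a function of $\mathcal L$. By symmetry it does not depend on $i$, so it equals its average.

### B. Observation Model

Sensor $i$ observes
$$y_{k,i}=\varphi_{k,i}^\top\theta_k+v_{k,i},\qquad \theta_{k+1}=\theta_k+\delta_{k+1},\qquad k\ge0 .$$
Here $\theta_k\in\mathbb R^m$ is the unknown signal, $\varphi_{k,i}\in\mathbb R^m$ is a random regressor, $v_{k,i}$ is the noise and $\delta_k$ is the drift. Put
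$$\xi_{k,i}=|v_{k,i}|+\|\delta_{k+1}\|,\qquad\sigma_q=\sup_{k,i}\|\xi_{k,i}\|_{L_q}.$$

Two special cases will be used.

- In the *ramp case*, $v_{k,i}\equiv0$ and $\delta_k\equiv\delta$, where $\delta$ is a fixed eigenvector of the tuning matrix $Q$ below.
- In the *white case*, all $v_{k,i}$ and $\delta_k$ are centered, mutually independent and jointly independent of the regressors. Their variances match the tuning: $\mathbb Ev_{k,i}^2\le r_i$ and $\mathbb E\delta_k\delta_k^\top=Q$.

### C. Distributed KF Algorithm

Fix $Q>0$ and $0<\underline r\le r_i\le\bar r$. The initial values $\theta_0$, $\hat\theta_{0,i}$ and $P_{0,i}>0$ are deterministic. In information form, the algorithm of [1] is the following.

*Adapt:*
$$
\begin{aligned}
P^+_{k,i}&=(P_{k,i}^{-1}+r_i^{-1}\varphi_{k,i}\varphi_{k,i}^\top)^{-1},\qquad \bar P_{k+1,i}=P^+_{k,i}+Q,\\
\bar\theta_{k+1,i}&=\hat\theta_{k,i}+r_i^{-1}P^+_{k,i}\varphi_{k,i}(y_{k,i}-\varphi_{k,i}^\top\hat\theta_{k,i}).
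\end{aligned}\tag{2}
$$

*Combine:*
$$P_{k+1,i}^{-1}=\sum_jw_{ij}\bar P_{k+1,j}^{-1},\qquad \hat\theta_{k+1,i}=P_{k+1,i}\sum_jw_{ij}\bar P_{k+1,j}^{-1}\bar\theta_{k+1,j}.\tag{3}$$

We write $\|\mathbf P_k\|=\max_i\|P_{k,i}\|$ and $q_0=\lambda_{\min}(Q)$.

## III. Some Preliminaries

### A. Error Equation

The errors $e_{k,i}=\theta_k-\hat\theta_{k,i}$ and $\bar e_{k,i}=\theta_k-\bar\theta_{k,i}$ satisfy
$$
\begin{aligned}
\bar e_{k+1,j}&=P^+_{k,j}\big(P_{k,j}^{-1}e_{k,j}-r_j^{-1}\varphi_{k,j}v_{k,j}\big)+\delta_{k+1},\\
e_{k+1,i}&=P_{k+1,i}\sum_jw_{ij}\bar P_{k+1,j}^{-1}\bar e_{k+1,j}.
\end{aligned}\tag{4}
$$
Given the regressors, this equation is linear. A solution with zero noise and zero drift is called *free*.

### B. Some Definitions

**Definition 3.1.** For $1\le N\le n$, let $\mathcal D_N$ be the set of $\rho\in\mathbb R^n$ that have at most $N$ nonzero entries and satisfy $|\rho_i|\le n/N$. Define
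$$
\begin{aligned}
\tau&=\min\Big\{t\ge1:\max_{i,j}|n(W^t)_{ij}-1|\le\tfrac12\Big\},\\
\Gamma_N^2&=\sup_{k\ge1}\ \sup_{\rho_1,\dots,\rho_k\in\mathcal D_N}\frac1k\sum_{s=1}^k\Big\|\sum_{t=1}^s(W^{s-t}-J)\rho_t\Big\|_\pi^2,\\
\Lambda_N&=\tau+\sqrt{n/N}+\Gamma_N .
\end{aligned}
$$

The inequality defining the mixing time $\tau$ persists for all $t\ge\tau$. The quantity $\Gamma_N$ measures how unevenly the network spreads the output of $N$ moving sources. Every $\rho\in\mathcal D_N$ satisfies $\langle|\rho|\rangle\le1$ and $\|\rho\|_\pi^2\le n/N$.

**Definition 3.2.** In the *branching random walk* of the network, a particle at $i$ has $l$ children with probability $2^{-l-1}$, $l\ge0$. Each child is placed independently, at $j$ with probability $w_{ij}$. For nonempty $\mathcal S\subseteq\mathcal V$, let $g_i$ be the probability that a particle at $i$ or one of its descendants lies in $\mathcal S$. Put $u=u^{\mathcal S}=Wg$.

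The offspring generating function is $1/(2-s)$. Conditioning on the first generation gives
$$g=F(u),\qquad\text{where}\quad F(x)_j=\begin{cases}1,&j\in\mathcal S,\\ x_j/(1+x_j),&j\notin\mathcal S.\end{cases}\tag{5}$$

### C. Assumptions

**Assumption 3.1 (Network Topology).** The network is balanced and strongly connected, and $w_{ii}>0$ for all $i$.

**Assumption 3.2 (Cooperative Information from $N$ Sensors).** The regressors and some sets $\mathcal S_k\subseteq\mathcal V$ with $|\mathcal S_k|\le N$ are adapted to a filtration $\{\mathcal F_k\}$. There are an integer $h\ge1$ and constants $M\ge1$, $\lambda\in(0,1)$ such that
$$G_b=\frac1{N(h+1)}\sum_{k=bh+1}^{(b+1)h}\sum_{i\in\mathcal S_k}\frac{\varphi_{k,i}\varphi_{k,i}^\top}{1+\|\varphi_{k,i}\|^2},\qquad\lambda_b=\lambda_{\min}\big(\mathbb E[G_b\mid\mathcal F_{bh}]\big)$$
satisfy
$$\mathbb E\prod_{b=s+1}^t(1-\lambda_b)\le M\lambda^{t-s},\qquad t>s\ge0.\tag{6}$$

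**Remark 3.1.** For $N=n$ and $\mathcal S_k=\mathcal V$, this is the cooperative information condition of [1]. Normalizing by $N$ keeps $h,M,\lambda$ unchanged when uninformative sensors are added.

For lower bounds we also need the remaining sensors to be uninformative.

**Assumption 3.3 (Localized Information).** There is a fixed set $\mathcal S$ of $N$ sensors such that $\varphi_{k,i}=0$ for all $k$ and all $i\notin\mathcal S$.

Throughout, $C$ and $c$ are positive constants that depend only on $m,h,M,\lambda,Q,\underline r,\bar r,\|\mathbf P_0\|$ and the moment exponents. Any further dependence is stated or shown by a subscript. In particular, they do not otherwise depend on $n$, $N$ or $W$.

## IV. The Main Results

The matrix $P_{k,i}$ is usually treated as a conservative upper bound on the error covariance. The next identity shows that it is also an exact lag, so lower bounds on $P_{k,i}$ become lower bounds on the true error.

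**Theorem 4.1.** *For arbitrary regressors and any $\delta\in\mathbb R^m$, the sequence $e_{k,i}=P_{k,i}Q^{-1}\delta$ solves (4) with $v_{k,i}\equiv0$ and $\delta_k\equiv\delta$.*

*Proof.* The first line of (4) gives $\bar e_{k+1,j}=P^+_{k,j}Q^{-1}\delta+\delta=\bar P_{k+1,j}Q^{-1}\delta$. The second then gives $e_{k+1,i}=P_{k+1,i}Q^{-1}\delta$. ∎

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2,*
$$\sup_k\mathbb E\exp\big(c\|\mathbf P_k\|/\Lambda_N\big)\le C.\tag{7}$$
*For $2\le p<q<\infty$ and every sensor $i$,*
$$\limsup_{k\to\infty}\|e_{k,i}\|_{L_p}\le C\Lambda_N\sigma_q.\tag{8}$$
*In the white case, $\limsup_k\mathbb E\|e_{k,i}\|^2\le C\Lambda_N$.*

**Remark 4.1.** No independence is needed in (7) or (8), so feedback is allowed. The moment condition in (8) is slightly stronger than the logarithmic one in [1].

**Lemma 4.1.** *Under Assumption 3.1, for every $N$:*

1. *$\Lambda_N\le C_an^2$;*
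2. *if $\|W-J\|\le\varrho<1$, then $\Lambda_N\le C_\varrho(\log n+\sqrt{n/N})$;*
3. *if the network is homogeneous, then $\Lambda_N\le5\Xi$.*

The proof of Lemma 4.1 is in Appendix B. We now turn to lower bounds.

**Theorem 4.3.** *Let Assumptions 3.1 and 3.3 hold, and let $u=u^{\mathcal S}$.*

1. *There are deterministic numbers $u_i^{(k)}\to u_i$ such that $P_{k,i}\ge Q/u_i^{(k)}$ for $k\ge1$. Conversely, if $m=1$ and $\varphi_{k,j}^2\ge1$ for all $k$ and $j\in\mathcal S$, then $\limsup_kP_{k,i}\le(Q+\bar r)/u_i$.*
2. *If Assumption 3.2 also holds, then in the ramp case $\liminf_k\|e_{k,i}\|_{L_2}\ge\|\delta\|/u_i$.*
3. *At least half of the sensors satisfy $1/u_i\ge\frac12\sqrt{n/N}$.*

**Remark 4.2.** The bounds in parts 2 and 3 do not depend on $Q$, on $r_i$ or on the size of the regressors. Repeating the combine step $t$ times per sample replaces $W$ by $W^t$, so it does not remove the barrier $\sqrt{n/N}$ either.

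To state the matching bounds, we say that the algorithm has **tracking order $\Theta$** if both of the following hold.

- Every sensor satisfies $\limsup_k\|e_{k,i}\|_{L_p}\le C\Theta\sigma_q$ for $2\le p<q<\infty$, and $\limsup_k\mathbb E\|e_{k,i}\|^2\le C\Theta$ in the white case.
- At least $n/10$ sensors satisfy $\liminf_k\|e_{k,i}\|_{L_2}\ge c\Theta\|\delta\|$ in the ramp case, and $\liminf_k\mathbb E\|e_{k,i}\|^2\ge c\Theta$ in the white case.

**Theorem 4.4.** *Let the network be homogeneous, and let Assumptions 3.1–3.3 hold. Then the algorithm has tracking order*
$$\Xi=\Big(\sum_{l=1}^{n-1}\mu_l^{-2}\Big)^{1/2}.$$
*The constants in the lower bounds depend also on $a$ and $N$, but not on the location of $\mathcal S$.*

**Remark 4.3.** Suppose also that $w_{ii}\ge1/2$. By [9, Theorem 1.5], $\Xi$ is within universal factors of the expected time until the paths of two independent $W$-walks intersect, maximized over their starting points. The lag of the filter is therefore of the order of the intersection time of the network.

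The last two results allow $N$ to grow.

**Corollary 4.1.** *Let Assumptions 3.1–3.3 hold, with $\|W-J\|\le\varrho<1$ and $N\le n/\log^2n$. Then the tracking order is $\sqrt{n/N}$, with constants depending also on $\varrho$.*

**Theorem 4.5.** *Let the network be the torus $\mathbb Z_L^d$, where $L\ge3$ and $n=L^d$, with self-weight $1/2$ and weight $1/(4d)$ on each neighbor. Put*
$$\Theta=\begin{cases}L^2,&d\le3,\\ L^2\sqrt{\log(en/N)},&d=4,\\ L^2(n/N)^{(d-4)/(2d)},&d\ge5.\end{cases}$$
*Then $\Lambda_N\le C_d\Theta$ for every $N$. Suppose that Assumptions 3.2 and 3.3 hold, that $N\le c_dn$, and that $\mathcal S$ lies within graph distance $dN^{1/d}$ of some sensor. Then the tracking order is $\Theta$, with constants depending also on $d$.*

## V. Proofs of the Main Results

### A. Proof of Theorem 4.2

Write $\Lambda=\Lambda_N$ and
$$R_{s,j}=\frac nN\mathbf 1\{j\in\mathcal S_s\}\frac{\varphi_{s,j}\varphi_{s,j}^\top}{1+\|\varphi_{s,j}\|^2}.$$
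The first lemma is deterministic. It uses the classical duality between estimation and control, which avoids losing a factor at each hop.

**Lemma 5.1.** *Let $T\ge\Lambda$ be an integer and $\eta\in(0,1]$. If $\sum_{s=k_0+1}^{k_0+T}\langle R_s\rangle\ge\eta TI$, then*
$$\|\mathbf P_k\|\le C_0(k-k_0)\quad\text{for all }k\ge k_0+3T,\qquad C_0=4(\bar r+4m\|Q\|)/\eta^2 .$$

*Proof.* Shift time so that $k_0=0$, and fix a unit vector $x\in\mathbb R^m$. Define
$$\alpha_{s,j}=\frac nN\mathbf 1\{j\in\mathcal S_s,\ s\le T\}\frac{\varphi_{s,j}^\top x}{1+\|\varphi_{s,j}\|^2},$$
and
$$z_1=0,\qquad\bar z_{s,j}=z_{s,j}+\alpha_{s,j}\varphi_{s,j},\qquad z_{s+1}=W\bar z_s .$$
Thus $\bar z_s=\sum_{t=1}^{\min(s,T)}W^{s-t}(R_tx)$.

Put $U_{s,i}=z_{s,i}^\top P_{s,i}z_{s,i}$. By (2), (3) and Lemma A.1,
$$U_{s+1,i}\le\sum_jw_{ij}\bar z_{s,j}^\top(P^+_{s,j}+Q)\bar z_{s,j}\le\sum_jw_{ij}\big(U_{s,j}+\bar r\alpha_{s,j}^2+\|Q\|\|\bar z_{s,j}\|^2\big).$$
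Therefore
$$U_{k,i}\le\sum_{s=1}^{k-1}\sum_j(W^{k-s})_{ij}\big(\bar r\alpha_{s,j}^2+\|Q\|\|\bar z_{s,j}\|^2\big).\tag{9}$$

For $s\le k-\tau$, we use $(W^{k-s})_{ij}\le3/(2n)$. We have $\langle\alpha_s^2\rangle\le n/(4N)\le T^2/4$. Since $\|\langle\bar z_s\rangle\|\le T$, we also have
$$\|\bar z_s\|_\pi^2\le T^2+\|\bar z_s-\langle\bar z_s\rangle\|_\pi^2 .$$
Each of the $m$ coordinates of the family $R_tx$ lies in $\mathcal D_N$, as does the zero family. Hence
$$\sum_{s<k}\|\bar z_s-\langle\bar z_s\rangle\|_\pi^2\le mk\Gamma_N^2\le mkT^2 .$$

For $s>k-\tau$, we have $s>T+\tau$. Then $\alpha_s=0$, and $\|\bar z_{s,j}\|\le3T/2$ by the definition of $\tau$.

Substituting these bounds in (9) gives
$$U_{k,i}\le kT^2\Big(\tfrac38\bar r+\big(\tfrac94+\tfrac32m\big)\|Q\|\Big)\le kT^2(\bar r+4m\|Q\|).$$
Finally, $z_{k,i}=Zx$, where
$$Z=\sum_{t=1}^T\sum_j(W^{k-t})_{ij}R_{t,j}\ge\tfrac12\eta TI .$$
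As $x$ was arbitrary, $ZP_{k,i}Z\le kT^2(\bar r+4m\|Q\|)I$. The lemma follows. ∎

Put $\eta=\frac14\min\{1,\log(1/\lambda)/(2h+2)\}$. For integers $B,l\ge1$, let *window $l$* consist of the blocks $b=lB,\dots,(l+1)B-1$. Call the window *good* if the sum of $G_b$ over these blocks is at least $\eta BI$.

**Lemma 5.2.** *There is $B_0=B_0(h,\lambda)$ with the following property. For $B\ge B_0$, any $\nu\ge1$ consecutive windows contain more than $\eta\nu$ good ones with probability at least $1-(M+1)e^{-\nu}$.*

*Proof.* Since $\operatorname{Tr}G_b\le h/(h+1)$, we have $\|G_b\|_F\le1$ and $1-\lambda_b\ge e^{-(h+1)\lambda_b}$. Summing over all $\nu B$ blocks, (6) and Markov's inequality give
$$\mathbb P\Big(\sum_b\lambda_b\le4\eta\nu B\Big)\le M\lambda^{\nu B}e^{4\eta(h+1)\nu B}\le M\lambda^{\nu B/2}.$$
Each window contributes at most $B$ to this sum. Outside the displayed event, more than $2\eta\nu$ windows therefore contribute at least $2\eta B$ each.

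Call a window *irregular* if the sum of $G_b-\mathbb E[G_b\mid\mathcal F_{bh}]$ over its blocks has Frobenius norm greater than $\eta B$. The summands are martingale differences. By Chebyshev's inequality, window $l$ is irregular with conditional probability at most $1/(\eta^2B)$ given $\mathcal F_{lBh}$. This event belongs to $\mathcal F_{(l+1)Bh}$. For $\eta^2B\ge1$, successive conditioning and a union bound over subsets give
$$\mathbb P(\text{at least }\eta\nu\text{ windows are irregular})\le2^\nu(\eta^2B)^{-\eta\nu}.$$

A window that contributes at least $2\eta B$ and is not irregular is good. It remains to choose $B_0$ so that $\lambda^{B_0/2}\le e^{-1}$ and $2(\eta^2B_0)^{-\eta}\le e^{-1}$. ∎

*Proof of Theorem 4.2.* Take $B=\max\{B_0,\lceil\Lambda\rceil\}$ and $T=Bh$, so that $\Lambda\le T\le C\Lambda$. If window $l$ is good, then Lemma 5.1 applies with $k_0=lT$.

*Step 1: covariances.* Fix $k$ and $\nu\ge1$, and consider the $\nu$ consecutive windows ending with window $\lfloor k/T\rfloor-3$. If one of them is good, then $\|\mathbf P_k\|\le C_0(\nu+3)T$. If their indices are not all positive, then $k<(\nu+3)T$. In that case we use $\|\mathbf P_k\|\le\|\mathbf P_0\|+k\|Q\|$, which follows from (2) and (3). In both cases,
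$$\mathbb P\big(\|\mathbf P_k\|>\|\mathbf P_0\|+C_0(\nu+3)T\big)\le(M+1)e^{-\nu}.$$
This proves (7).

*Step 2: contraction.* Define
$$\gamma_t=\Big(1+\frac{q_0}{2\|\mathbf P_t\|}\Big)^{-1},\qquad\Pi_{s,k}=\prod_{t=s}^{k-1}\gamma_t .$$
If window $l$ is good, then $\|\mathbf P_t\|\le4C_0T$ for $(l+3)T\le t<(l+4)T$. By Bernoulli's inequality, the product of $\gamma_t$ over this interval is at most $\gamma_*=(1+q_0/(8C_0))^{-1}<1$.

The interval $[s,k)$ contains $\nu\ge(k-s)/T-6$ consecutive intervals of this form. Lemma 5.2 gives
$$\mathbb E\Pi_{s,k}\le\gamma_*^{\eta\nu}+(M+1)e^{-\nu}\le Ce^{-c(k-s)/\Lambda}.\tag{10}$$
Since $\Pi_{s,k}\le1$, a bound of the same form holds for $\|\Pi_{s,k}\|_{L_\alpha}$ for every finite $\alpha\ge1$.

*Step 3: errors.* Let $V_{k,i}=e_{k,i}^\top P_{k,i}^{-1}e_{k,i}$ and $e^+=\bar e_{k+1,j}-\delta_{k+1}$. We have $P^+_{k,j}+Q/2\ge\gamma_k^{-1}P^+_{k,j}$. Both parts of Lemma A.1 then give
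$$
\begin{aligned}
\bar e_{k+1,j}^\top\bar P_{k+1,j}^{-1}\bar e_{k+1,j}&\le(e^+)^\top(P^+_{k,j}+Q/2)^{-1}e^++2\delta_{k+1}^\top Q^{-1}\delta_{k+1}\\
&\le\gamma_k\big(V_{k,j}+v_{k,j}^2/r_j\big)+2\|\delta_{k+1}\|^2/q_0 .
\end{aligned}
$$
Applying Lemma A.1 to the combine step yields $V_{k+1}\le W(\gamma_kV_k+C\xi_k^2)$. Hence
$$\|e_{k,i}\|^2\le\|\mathbf P_k\|\Big(\Pi_{0,k}\max_jV_{0,j}+C\sum_{s<k}\Pi_{s+1,k}(W^{k-s}\xi_s^2)_i\Big).$$

Let $1/\alpha=1/p-1/q$. Apply Hölder's inequality with exponents $\alpha,\alpha,q/2$, together with (7) and (10). The $s$th term of the sum, multiplied by $\|\mathbf P_k\|$, has $L_{p/2}$ norm at most $C\Lambda e^{-c(k-s)/\Lambda}\sigma_q^2$. These bounds add up to at most $C\Lambda^2\sigma_q^2$, and the initial term tends to zero. This proves (8).

The same recursion shows that a free solution $e'$ started at time $s$ satisfies
$$\|e'_{k,i}\|^2\le\|\mathbf P_k\|\,\Pi_{s,k}\max_j(e'_{s,j})^\top P_{s,j}^{-1}e'_{s,j}.\tag{11}$$
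In particular, a free solution with deterministic initial value at time zero tends to zero in $L_2$.

*Step 4: the white case.* This is the standard consistency argument [3], [4]. By the last observation, we may assume $e_0=0$. Let $\mathbb E_\varphi$ denote expectation given all regressors, and suppose that $\mathbb E_\varphi e_{k,j}e_{k,j}^\top\le P_{k,j}$ for all $j$. By (4) and independence, $\mathbb E_\varphi\bar e_{k+1,j}\bar e_{k+1,j}^\top\le\bar P_{k+1,j}$. For any $x$, Jensen's inequality gives
$$\mathbb E_\varphi(x^\top e_{k+1,i})^2\le\sum_jw_{ij}\,x^\top P_{k+1,i}\bar P_{k+1,j}^{-1}P_{k+1,i}x=x^\top P_{k+1,i}x .$$
By induction and (7), $\mathbb E\|e_{k,i}\|^2\le\mathbb E\operatorname{Tr}P_{k,i}\le C\Lambda$. ∎

### B. Proof of Theorem 4.3

Strong connectivity gives $u_i>0$. We first show that the iterates of $x\mapsto WF(x)$ converge to $u$ from both $x=\mathbf 0$ and $x=\mathbf 1$.

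Start the branching random walk with one particle placed according to row $i$ of $W$. By induction, the $i$th entry of the $t$th iterate from $\mathbf 0$ is the probability of visiting $\mathcal S$ in generations $0,\dots,t-1$. From $\mathbf 1$, it is the probability that this happens or that generation $t$ is nonempty. The branching is critical, so the family tree is almost surely finite. Both probabilities therefore tend to $u_i$.

*Part 1.* Put $u^{(1)}=\mathbf 1$ and $u^{(k+1)}=WF(u^{(k)})$. Since $\bar P_{1,j}\ge Q$, we have $P_{1,i}\ge Q$. Suppose that $P_{k,j}\ge Q/u_j^{(k)}$ for all $j$. Outside $\mathcal S$ we have $\bar P_{k+1,j}=P_{k,j}+Q$, and on $\mathcal S$ we have $\bar P_{k+1,j}\ge Q$. Thus
$$\bar P_{k+1,j}^{-1}\le F(u^{(k)})_j\,Q^{-1},$$
and (3) completes the induction.

For the converse, put $\kappa=Q+\bar r$, so that $\bar P_{k+1,j}\le\kappa$ on $\mathcal S$. If $P_{k,j}^{-1}\ge x_j/\kappa\ge0$ for all $j$, then $\bar P_{k+1,j}^{-1}\ge F(x)_j/\kappa$, because $Q\le\kappa$. Now iterate from $x=\mathbf 0$.

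*Part 2.* For a unit eigenvector $x$ of $Q$, part 1 gives
$$\|P_{k,i}Q^{-1}x\|\ge x^\top P_{k,i}Q^{-1}x\ge1/u_i^{(k)}.\tag{12}$$
By Theorem 4.1, $e_{k,i}-P_{k,i}Q^{-1}\delta$ is a free solution. It tends to zero in $L_2$, which proves the claim.

*Part 3.* Balance gives $\sum_iu_i=\sum_ig_i$. By (5), this says that
$$\sum_{i\notin\mathcal S}\frac{u_i^2}{1+u_i}=\sum_{i\in\mathcal S}(1-u_i).$$
Since $u_i\le1$, we obtain $\sum_iu_i^2\le\sum_{i\in\mathcal S}(2-2u_i+u_i^2)\le2N$. At most half of the sensors can have $u_i^2>4N/n$. ∎

### C. Proofs of Theorem 4.4 and Corollary 4.1

We first reduce the tracking order to two deterministic estimates.

**Lemma 5.3.** *Let Assumptions 3.1–3.3 hold. Suppose that $\Lambda_N\le\kappa\Theta$, and that $u_i\le\kappa/\Theta$ for at least $n/10$ sensors. Then the tracking order is $\Theta$, with constants depending also on $\kappa$.*

*Proof.* By Theorems 4.2 and 4.3, only the lower bound in the white case remains. Fix one of the stated sensors $i$ and a unit eigenvector $x$ of $Q$. Let $\Psi_s$ be the matrix coefficient of $\delta_s$ in the solution $e_{k,i}$ of (4). It depends only on the regressors, so independence gives
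$$\mathbb E\|e_{k,i}\|^2\ge\sum_{s=1}^k\mathbb E\operatorname{Tr}(\Psi_sQ\Psi_s^\top)\ge q_0\sum_{s=1}^k\mathbb E\|\Psi_sx\|^2 .$$

Applying Theorem 4.1 from time $k-t$ gives
$$P_{k,i}Q^{-1}x=\sum_{s=k-t+1}^k\Psi_sx+e'_{k,i},$$
where $e'$ is the free solution with $e'_{k-t,j}=P_{k-t,j}Q^{-1}x$. By (7), (10) and (11),
$$\|e'_{k,i}\|_{L_2}\le C\Lambda_Ne^{-ct/\Lambda_N}.$$
Choose an integer $1\le t\le C_\kappa\Theta$ that makes this at most $\Theta/(2\kappa)$. By (12) and the Schwarz inequality,
$$\liminf_k\mathbb E\|e_{k,i}\|^2\ge\frac{q_0}t\Big(\frac\Theta{2\kappa}\Big)^2\ge c_\kappa\Theta.\qquad∎$$

Corollary 4.1 follows from Lemma 5.3, Lemma 4.1(2) and Theorem 4.3(3).

Theorem 4.4 needs a sharper bound on $u$. Outside $\mathcal S$, equation (5) reads $Wg-g=ug$, a discrete form of $\Delta g=g^2$. The next lemma adapts the test-function method used for such equations by Baras and Pierre [13]. Put
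$$\mathcal E(\psi)=\frac1n\sum_{i,j}w_{ij}(\psi_i-\psi_j)^4 .$$

**Lemma 5.4.** *Let $W$ be symmetric. If $\psi\le2$ on $\mathcal V$ and $\psi\le0$ on $\mathcal S$, then*
$$\langle u^2\psi_+^4\rangle\le624\big(\|\mathcal L\psi\|_\pi^2+\mathcal E(\psi)\big).$$

*Proof.* Let $Y=\langle ug\psi_+^4\rangle$. Since $\psi_+$ vanishes on $\mathcal S$ and $W$ is symmetric,
$$Y=\langle(Wg-g)\psi_+^4\rangle=\langle g\,(W\psi_+^4-\psi_+^4)\rangle .$$
Taylor's formula gives, for real $s$ and $t$,
$$(s+t)_+^4-s_+^4\le4s_+^3t+12s_+^2t^2+12t^4 .$$
Apply this with $s=\psi_i$ and $t=\psi_j-\psi_i$, and sum with weights $g_iw_{ij}/n$.

Outside $\mathcal S$ we have $u/2\le g\le u$, so $\|g\psi_+^2\|_\pi\le\sqrt Y$. The Schwarz inequality, with $\psi_+\le2$ and $g\le1$, now gives
$$Y\le\sqrt Y\big(8\|\mathcal L\psi\|_\pi+12\sqrt{\mathcal E(\psi)}\big)+12\mathcal E(\psi).$$
Hence $Y\le128\|\mathcal L\psi\|_\pi^2+312\mathcal E(\psi)$. Finally, $\langle u^2\psi_+^4\rangle\le2Y$. ∎

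Now let the network be homogeneous. For $\omega\ge\mu_1$ and $o\in\mathcal V$, define
$$\Xi_\omega^2=\sum_{\mu_l\le\omega}\mu_l^{-2},\qquad\beta_l=\frac{\mathbf 1\{\mu_l\le\omega\}}{\mu_l^2\,\Xi_\omega^2},\qquad\chi_o(i)=\sum_l\beta_lf_l(o)f_l(i).$$
Then $\sum_l\beta_l=1$ and $\langle\chi_o\rangle=0$. By (1), $\chi_o(o)=1$ and $|\chi_o|\le1$. Also by (1),
$$\mathsf d(i,j)^2:=1-\chi_i(j)=\tfrac12\sum_l\beta_l\big(f_l(i)-f_l(j)\big)^2 .$$
Thus $\mathsf d$ is a pseudometric, and it is invariant under the symmetries of $W$.

**Lemma 5.5.** *If $w_{ij}>0$, then $\mathsf d(i,j)^2\le a^{-1}\sum_l\beta_l\mu_l$. Moreover,*
$$\|\mathcal L\chi_o\|_\pi^2=\Xi_\omega^{-2},\qquad\mathcal E(\chi_o)\le128\,a^{-1}\Xi_\omega^{-2}.$$

*Proof.* By (1), $\|\mathcal L\chi_o\|_\pi^2=\sum_l\beta_l^2\mu_l^2=\Xi_\omega^{-2}$. Expanding the square and using (1) also gives, for every $i$ and $t>0$,
$$\sum_jw_{ij}\sum_{\mu_l\le t}\beta_l\big(f_l(i)-f_l(j)\big)^2=2\sum_{\mu_l\le t}\beta_l\mu_l\le2t.\tag{13}$$
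The equality with $t=1$ proves the bound on $\mathsf d$.

The bound on $\mathcal E$ is an inequality of Gagliardo–Nirenberg type. We prove it by a level-dependent splitting, as in Marcinkiewicz interpolation. Choose a random pair $(i,j)$ with probability $w_{ij}/n$, and let $X=\chi_o(i)-\chi_o(j)$. Write $X=X'_t+X''_t$, where $X'_t$ collects the terms with $\mu_l\le t$.

By the Schwarz inequality, (1) and (13), we always have $|X'_t|^2\le2t/a$. For the other part, (1) gives
$$\mathbb E|X''_t|^2=2\sum_{\mu_l>t}\mu_l\beta_l^2 .$$
Therefore
$$\mathbb P(X^2>8t/a)\le\mathbb P(|X''_t|^2>2t/a)\le\frac at\sum_{\mu_l>t}\mu_l\beta_l^2 .$$
Integrating over $t$,
$$\mathcal E(\chi_o)=\mathbb EX^4=\frac{128}{a^2}\int_0^\infty t\,\mathbb P(X^2>8t/a)\,dt\le\frac{128}a\sum_l\mu_l^2\beta_l^2=\frac{128}{a\,\Xi_\omega^2}.\qquad∎$$

Apply Lemmas 5.4 and 5.5 with $\psi=\alpha-\chi_o$, where $\alpha\le1$. If $\chi_o\ge\alpha$ on $\mathcal S$, then
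$$\big\langle(u^{\mathcal S})^2(\alpha-\chi_o)_+^4\big\rangle\le\frac{C_1}{a\,\Xi_\omega^2},\tag{14}$$
where $C_1$ is an absolute constant.

*Proof of Theorem 4.4.* The upper bounds follow from Theorem 4.2 and Lemma 4.1(3). By Lemma 5.3, it suffices to show that $u_i\le C_{a,N}/\Xi$ for at least $n/4$ sensors.

Put $\varepsilon=1/(6N)$. If $\sqrt n>a\varepsilon^2\Xi$, the claim follows from Theorem 4.3(3). Assume from now on that $\sqrt n\le a\varepsilon^2\Xi$, and take $\omega=1$, so that $\Xi_\omega=\Xi$. By the Schwarz inequality,
$$\sum_l\beta_l\mu_l=\Xi^{-2}\sum_l\mu_l^{-1}\le\sqrt n/\Xi .$$
Lemma 5.5 shows that neighbors are at $\mathsf d$-distance at most $\varepsilon$.

Fix a sensor $o$. Since $\langle\chi_o\rangle=0$, some sensor is at $\mathsf d$-distance at least $1$ from $o$. Take a path from $o$ to that sensor. For $0\le l<2N$, let $i_l$ be its first vertex with $\mathsf d(o,i_l)\ge3l\varepsilon$. Then $\mathsf d(o,i_l)<(3l+1)\varepsilon$, so these $2N$ vertices are pairwise more than $2\varepsilon$ apart.

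The closed $\mathsf d$-balls of radius $\varepsilon$ around them are disjoint. By homogeneity all such balls have the same size, which is therefore at most $n/(2N)$. Hence
$$\mathcal U=\{i:\mathsf d(o,i)>\varepsilon\text{ for every }o\in\mathcal S\}$$
has at least $n/2$ elements.

For each $o\in\mathcal S$, apply (14) to the set $\{o\}$ with $\alpha=1$. Since $1-\chi_o>\varepsilon^2$ on $\mathcal U$,
$$\|u^{\{o\}}\mathbf 1_{\mathcal U}\|_\pi\le\varepsilon^{-4}\sqrt{C_1/a}\,/\,\Xi .$$
The union bound for the branching random walk gives $u\le\sum_{o\in\mathcal S}u^{\{o\}}$. Thus $\|u\mathbf 1_{\mathcal U}\|_\pi\le C_{a,N}/\Xi$. By Chebyshev's inequality, at most $n/4$ sensors of $\mathcal U$ have $u_i>2C_{a,N}/\Xi$, and at least $n/4$ remain. ∎

### D. Proof of Theorem 4.5

The torus is homogeneous, with $a=1/(4d)$. Its eigenvectors are the characters, indexed by integer vectors $z\in(-L/2,L/2]^d$. The eigenvalues of $\mathcal L$ satisfy
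$$\frac{4\|z\|^2}{dL^2}\le\mu_z=\frac1{2d}\sum_{s=1}^d\Big(1-\cos\frac{2\pi z_s}L\Big)\le\frac{\pi^2\|z\|^2}{dL^2}.$$
Put $K=(n/N)^{1/d}\in[1,L]$. For $t\ge1$, the sum of $\|z\|^{-4}$ over $z\in\mathbb Z^d$ with $0<\|z\|\le t$ has order $1$ if $d\le3$, order $\log(et)$ if $d=4$, and order $t^{d-4}$ if $d\ge5$.

*Upper bound.* The Fourier coefficients of $\rho\in\mathcal D_N$ satisfy $|\hat\rho(z)|\le1$ and $\sum_z|\hat\rho(z)|^2\le K^d$. By (15) in Appendix B,
$$\Gamma_N^2\le C_dL^4\Big(\sum_{0<\|z\|\le K}\|z\|^{-4}+K^{d-4}\Big)\le C_d\Theta^2 .$$
Next, $|n(W^t)_{ij}-1|\le\sum_{z\ne0}e^{-t\mu_z}$ gives $\tau\le C_dL^2$. Finally, $\sqrt{n/N}\le L^2K^{(d-4)/2}\le\Theta$. Hence $\Lambda_N\le C_d\Theta$.

*Lower bound.* Let $\mathcal S$ lie within graph distance $D_0=dN^{1/d}$ of $o$, and take $\omega=a/(2D_0^2)$. There is $c'_d\in(0,1/2)$ such that $\mu_z\le\omega$ whenever $\|z\|\le c'_dK$. Choose $c_d=(c'_d)^d$ in the statement, so that $c'_dK\ge1$. Then $\omega\ge\mu_1$, and the lattice sums above give $\Xi_\omega\ge\Theta/C_d$.

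By Lemma 5.5, neighbors are at $\mathsf d$-distance at most $\sqrt{\omega/a}$. On $\mathcal S$ we therefore have $1-\chi_o\le D_0^2\omega/a=1/2$, and (14) applies with $\alpha=1/2$.

Since $\chi_o\ge-1$ and $\langle\chi_o\rangle=0$, at least $n/5$ sensors satisfy $\chi_o\le1/4$. By (14) and Chebyshev's inequality, at least $n/10$ of them satisfy $u_i\le C_d/\Theta$. Lemma 5.3 completes the proof. ∎

## VI. Examples

Take first the complete network $W=J$. The vector $u$ is constant, and (5) becomes
$$u=\frac Nn+\Big(1-\frac Nn\Big)\frac u{1+u},\qquad\text{so}\qquad u=\sqrt{N/n}.$$
Every sensor hears the informative sensors directly. Nevertheless, by Theorem 4.3, every sensor asymptotically lags at least $\sqrt{n/N}$ steps behind a ramp.

The table lists the orders given by Theorem 4.4 and Corollary 4.1, for fixed $N$ and any placement of the informative sensors.

| Network | Diameter | $1/\mu_1$ | Tracking order |
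|---|---|---|---|
| Ring | $n$ | $n^2$ | $n^2$ |
| Torus, $d=2$ | $n^{1/2}$ | $n$ | $n$ |
| Torus, $d=3$ | $n^{1/3}$ | $n^{2/3}$ | $n^{2/3}$ |
| Torus, $d=4$ | $n^{1/4}$ | $n^{1/2}$ | $(n\log n)^{1/2}$ |
| Torus, fixed $d\ge5$ | $n^{1/d}$ | $n^{2/d}$ | $n^{1/2}$ |
| Complete graph | $1$ | $1$ | $n^{1/2}$ |

The ring and the five-dimensional torus show that the general bounds $n^2$ and $\sqrt n$ are both attained with weights bounded below.

For comparison, let $m=1$ and let one sensor have $\varphi_{k,o}\equiv1$. Forwarding its observations along shortest paths gives every sensor an $L_q$ error of at most $D\sigma_q$, where $D$ is the diameter. In this example, the gap between the diameter and the tracking order is a cost of the algorithm and is not forced by communication delay.

## VII. Concluding Remarks

We have made the stability theorem of [1] quantitative in the network, and have found matching lower bounds on homogeneous networks, expanders and tori under the stated restrictions on the informative sensors. The lower bounds rest on two facts: the covariance matrix is an exact lag, and at uninformative sensors its recursion is that of a critical branching random walk.

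Several questions remain. We do not claim that $\Lambda_N$ is sharp on general irregular networks, and we have not optimized the dependence on $a$ and $N$ in Theorem 4.4. It would also be useful to know whether fusion weights chosen from the current covariances can reduce the lag to the order of the diameter under the same information condition.

## Appendix A: A Basic Lemma

The following inequalities are standard.

**Lemma A.1.** *For positive definite matrices $X,X_j$, vectors $z,z_j,\varphi$, and real numbers $\alpha$ and $r>0$,*
$$\Big(\sum_jz_j\Big)^\top\Big(\sum_jX_j\Big)^{-1}\Big(\sum_jz_j\Big)\le\sum_jz_j^\top X_j^{-1}z_j,$$
$$(z+\alpha\varphi)^\top(X+r^{-1}\varphi\varphi^\top)^{-1}(z+\alpha\varphi)\le z^\top X^{-1}z+r\alpha^2 .$$

*Proof.* Use $z^\top X^{-1}z=\max_y(2y^\top z-y^\top Xy)$, and bound the maximum of a sum by the sum of the maxima. For the second inequality, note that $2\alpha\varphi^\top y-(\varphi^\top y)^2/r\le r\alpha^2$. ∎

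## Appendix B: Proof of Lemma 4.1

*Part 1.* We use the classical argument of Nash. Let $y$ be a fixed column of $W^t-J$, and put $s_t=\|y\|^2$. Then $\sum_iy_i=0$, $\sum_i|y_i|\le2$ and $s_0\le1$. Balance and the self-loops give
$$s_t-s_{t+1}=\frac12\sum_{i,j,l}w_{ij}w_{il}(y_j-y_l)^2\ge a^2\sum_{w_{ij}>0}(y_i-y_j)^2 .$$

Suppose $b=\max_i|y_i|>0$. After a change of sign, some entry equals $b$. Take a shortest path from this entry to the nonempty set $\{i:y_i\le b/2\}$. All its vertices except the last have $y_i>b/2$, so its length is at most $\min\{n,4/b\}$. Apply the Schwarz inequality along the path, and use $b^2\ge s_t/n$ and $b\ge s_t/2$. This gives
$$s_t-s_{t+1}\ge a^2\max\Big\{\frac{s_t}{4n^2},\frac{s_t^3}{128}\Big\}.$$

The cubic bound implies $s_{t+1}^{-2}\ge s_t^{-2}+a^2/64$ while $s_{t+1}>0$. Using it on the first half of $[0,t]$ and the linear bound on the second half, we get
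$$s_t\le C_a(1+t)^{-1/2}e^{-c_at/n^2}.$$
Every $\rho\in\mathcal D_N$ has $\sum_i|\rho_i|\le n$. By the triangle inequality,
$$\Gamma_N\le C_a\sqrt n\sum_{t\ge0}(1+t)^{-1/4}e^{-c_at/(2n^2)}\le C_an^2 .$$

The same estimate holds for the rows of $W^t-J$, because $W^\top$ also satisfies Assumption 3.1. The entries of $W^{2t}-J=(W^t-J)^2$ are therefore at most $C_at^{-1/2}$ in absolute value. Hence $\tau\le C_an^2$, and part 1 follows.

*Part 2.* We have $|n(W^t)_{ij}-1|\le n\varrho^t$ and $\|(W^t-J)\rho\|_\pi\le\varrho^t\sqrt{n/N}$ for $\rho\in\mathcal D_N$. Thus
$$\tau\le1+\frac{\log(2n)}{1-\varrho},\qquad\Gamma_N\le\frac{\sqrt{n/N}}{1-\varrho}.$$

*Part 3.* The coefficient of $f_l$ in $\sum_{t\le s}(W^{s-t}-J)\rho_t$ is $\sum_{t\le s}(1-\mu_l)^{s-t}\langle\rho_tf_l\rangle$. This is a convolution in time with a kernel of total mass $1/\mu_l$. Young's inequality gives
$$\Gamma_N^2\le\max_{\rho\in\mathcal D_N}\sum_l\mu_l^{-2}\langle\rho f_l\rangle^2.\tag{15}$$
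Since $\langle\rho f_l\rangle^2\le\langle|\rho|f_l^2\rangle$, identity (1) yields $\Gamma_N\le\Xi$.

As in [9, Lemma 3.5], identity (1) and the inequality $e^{-x}\le x^{-2}$ give
$$|n(W^t)_{ij}-1|\le\sum_le^{-t\mu_l}\le\Xi^2/t^2 .$$
Thus $\tau\le\sqrt2\,\Xi+1$. Finally, $\Xi^2\ge n-1$, so $1\le\Xi$ and $\sqrt n\le\sqrt2\,\Xi$. Adding the three terms gives $\Lambda_N\le5\Xi$. ∎

## References

[1] S. Xie, D. Gan and Z. Liu, "Stability analysis of distributed Kalman filtering algorithm for stochastic regression model," arXiv:2411.01198, 2024.

[2] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 32, 1994.

[3] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conference*, 1997.

[4] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

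[5] X. He, W. Xue and H. Fang, "Consistent distributed state estimation with global observability over sensor network," *Automatica*, vol. 92, 2018.

[6] J. Qian, P. Duan, Z. Duan and L. Shi, "Harmonic-coupled Riccati equation and its applications in distributed filtering," arXiv:2211.11247.

[7] Z. Hu, B. Chen, C. Sun and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

[8] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[9] Y. Peres, T. Sauerwald, P. Sousi and A. Stauffer, "Intersection and mixing times for reversible chains," arXiv:1412.8458.

[10] J.-F. Le Gall and S. Lin, "The range of tree-indexed random walk in low dimensions," *Ann. Probab.*, vol. 43, 2015.

[11] Q. Zhu, "On the critical branching random walk I: Branching capacity and visiting probability," arXiv:1611.10324.

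[12] Q. Zhu, "On the critical branching random walk III: The critical dimension," arXiv:1701.08917.

[13] P. Baras and M. Pierre, "Singularités éliminables pour des équations semi-linéaires," *Ann. Inst. Fourier*, vol. 34, 1984.
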